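\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\mB}{\mathbb B}
\newcommand{\mX}{\mathfrak X}
\newcommand{\mfD}{\mathfrak D}
\newcommand{\mO}{\mathcal O}
\newcommand{\Om}{\Omega}
\newcommand{\e}{\varepsilon}
\newcommand{\rC}{\mathrm C}
\newcommand{\rD}{\mathrm D}
\newcommand{\rE}{\mathrm E}
\newcommand{\rF}{\mathrm F}
\newcommand{\rH}{\mathrm H}
\newcommand{\rL}{\mathrm L}
\newcommand{\rW}{\mathrm W}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
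\newcommand{\bZ}{\mathbf Z}
\newcommand{\jet}{\mathrm D^{\vec k}}
\newcommand{\head}[1]{\smallskip\noindent{\bf #1}}

\title[A layer-cake proof for $\rL^\infty$ envelopes]{A layer-cake proof of the
semi-differentiability of $\rL^\infty$ envelopes, with consequences for supremal
functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Danskin's theorem computes the one-sided derivatives of a maximum over a compact
set. Katzourakis recently obtained its analogue for the essential supremum of a
family of $\rC^1$ functions on a Banach space, indexed by a measure space, when
the values are essentially bounded and the functions and their directional
derivatives are continuous essentially uniformly in the index. We give a short
proof of this theorem in full generality. Instead of estimating the upper and
lower derivatives separately, we compute the difference quotient exactly by
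interchanging two suprema, and take a single limit. The continuity assumption on
the functions themselves turns out to be redundant. The formula for the
semi-differential of supremal functionals with uniformly $\rC^1$ supremands
follows at once. We also show by an example that non-negativity of this
semi-differential does not imply absolute minimality under level-convexity and
pointwise non-degeneracy alone, and we prove that it does when the
non-degeneracy is uniform.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\head{The context.} A maximum of smooth functions usually has corners. Danskin
\cite{Da} showed that it has one-sided directional derivatives, provided the
index set is compact and the functions and their gradients are jointly
continuous. To find them, one differentiates the functions attaining the maximum
and keeps the largest value. For an essential supremum this rule has no meaning,
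since the supremum may be attained only on a nullset, or nowhere. Katzourakis
\cite{K} proved that the rule survives if one uses the indices within $\e$ of
the supremum and lets $\e\to0^+$. He then applied it to the Calculus of
Variations in $\rL^\infty$. The purpose of this note is to derive his theorem
from one identity.

\head{The envelope theorem.} Let $\mX$ be a Banach space and
$(\Om,\mathfrak L,\lambda)$ a measure space with $\lambda(\Om)>0$. Let
$\rF:\mX\times\Om\to\R$ be such that
\begin{equation}\label{A1}
\rF(u,\cdot)\in\rL^\infty(\Om,\lambda)\ \text{ for all }u\in\mX,
\qquad
\rF(\cdot,x)\in\rC^1(\mX)\ \text{ for a.e. }x\in\Om.
\end{equation}
We write $\partial\rF_u(\phi)$ for the function on $\Om$ whose value at $x$ is
the derivative of $\rF(\cdot,x)$ at $u$ in the direction $\phi$, and we assume
that for all $u,\phi\in\mX$,
\begin{equation}\label{A2}
\big\|\partial\rF_v(\phi)-\partial\rF_u(\phi)\big\|_\infty\longrightarrow0
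\quad\text{as }v\to u.
\end{equation}
The envelope and its approximate argmax sets are
\[
f(u):=\esssup_\Om\rF(u,\cdot),
\qquad
\Om_\e(u):=\big\{\rF(u,\cdot)\ge f(u)-\e\big\},\quad\e>0.
\]

\begin{theorem}[Semi-differentiability of the envelope; {\cite[Theorem 2]{K}}]
\label{T1}
Under \eqref{A1}--\eqref{A2}, for all $u,\phi\in\mX$ the two limits below exist,
are finite, and agree:
\begin{equation}\label{main}
(\mfD f)^+_u(\phi):=\lim_{t\to0^+}\frac{f(u+t\phi)-f(u)}{t}
=\lim_{\e\to0^+}\,\esssup_{\Om_\e(u)}\,\partial\rF_u(\phi).
\end{equation}
\end{theorem}

In \cite{K} it is also assumed that $u\mapsto\rF(u,\cdot)$ is continuous into
$\rL^\infty$. Our proof does not use this. In fact, Proposition \ref{P} shows
that \eqref{A1}--\eqref{A2} already make this map locally Lipschitz. Thus
\eqref{main} holds in the senses of Hadamard and Penot as well, without the
further hypothesis of \cite[Proposition 23]{K}.

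\head{Earlier proofs.} The argument in \cite[Section 3]{K} bounds the lower and
the upper derivative in two separate lemmas. It compares the moving sets
$\Om_\delta(u+t\phi)$ with $\Om_\e(u)$, and it sends the parameters to zero in a
different order for each bound.

The shortest earlier route that we know comes from statistics. For the supremum
functional on bounded functions, formula \eqref{main} is
\cite[Theorem 2.1]{CCR} of C\'arcamo, Cuevas and Rodr\'iguez. They credit the
equivalent result for the infimum to R\"omisch \cite[Proposition 1]{Ro},
following a communication of Lachout. They also state the version for essential
suprema, omitting its proof as similar. That version is the linear case of
Theorem \ref{T1}, and a standard linearisation (Step 1 below) gives the general
case from it. The proof in \cite{CCR} also has two halves: a localisation for
the upper limit, and a selection of almost maximising points, with a second
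passage to the limit, for the lower one.

\head{The present approach.} A function can be recovered from its superlevel
sets. Doing this for $\rF(u,\cdot)$ gives, for every $t>0$, the exact formula
\begin{equation}\label{cake}
\frac{f(u+t\phi)-f(u)}{t}
=\sup_{s\in\Q_+}\bigg(\esssup_{\Om_{ts}(u)}
\frac{\rF(u+t\phi,\cdot)-\rF(u,\cdot)}{t}\;-\;s\bigg),
\end{equation}
where $\Q_+$ is the set of positive rationals. Theorem \ref{T1} is the limit of
\eqref{cake} as $t\to0^+$. The identity takes the place of both halves of the
earlier proofs: no points are selected, no argmax sets are compared, and there
is no iterated limit. It also explains why the sets $\Om_\e(u)$ occur in
\eqref{main}.

The principle behind \eqref{cake} is not new. It is the max-plus form of the
layer-cake formula, familiar from the Shilkret integral \cite{Sh}; see
\cite{KZ,Po}. Our contribution is its use for differentiating the envelope,
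which we have not seen elsewhere. The instance we need is proved below.

\head{Supremal functionals.} Now let $\Om\subseteq\R^n$ be open and carry the
Lebesgue measure. For $u\in\rW^{k,\infty}(\Om;\R^N)$, $k\geq 1$, the jet
$\jet u=(u,\rD u,\dots,\rD^ku)$ takes values in a Euclidean space $\R^{\vec M}$,
whose inner product is denoted by a colon. Let $\rH:\Om\times\R^{\vec M}\to\R$
be a Carath\'eodory function with
\begin{equation}\label{H1}
\rH(\cdot,\mathbf 0)\in\rL^\infty(\Om),
\qquad
\rH(x,\cdot)\in\rC^1(\R^{\vec M})\ \text{ for a.e. }x\in\Om.
\end{equation}
Assume that for each $R>0$ there is a modulus of continuity $\omega_R$ such
that, for all $\bX,\bY$ in the ball $\mB_R$ of radius $R$ about the origin,
\begin{equation}\label{H2}
\max\Big\{\|\rH(\cdot,\bX)-\rH(\cdot,\bY)\|_\infty,\
\|\rH_{,\bX}(\cdot,\bX)-\rH_{,\bX}(\cdot,\bY)\|_\infty\Big\}
\le\omega_R(|\bX-\bY|).
\end{equation}
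For $\mO\subseteq\Om$ of positive measure, put
\[
\rE_\infty(u,\mO):=\esssup_\mO\rH(\cdot,\jet u),
\qquad
\mO_\e(u):=\mO\cap\big\{\rH(\cdot,\jet u)\ge\rE_\infty(u,\mO)-\e\big\}.
\]

\begin{theorem}[The semi-differential of $\rE_\infty$; {\cite[Theorem 5]{K}}]
\label{T2}
Under \eqref{H1}--\eqref{H2}, for every measurable $\mO\subseteq\Om$ of positive
measure and all $u,\phi\in\rW^{k,\infty}(\Om;\R^N)$,
\[
\big(\mfD\rE_\infty(\cdot,\mO)\big)^+_u(\phi)
=\lim_{\e\to0^+}\,\esssup_{\mO_\e(u)}
\Big[\rH_{,\bX}(\cdot,\jet u):\jet\phi\Big].
\]
\end{theorem}

\head{Absolute minimisers.} The remaining principal result of \cite{K} relates
two properties of a map $u\in\rW^{k,\infty}(\Om;\R^N)$:
\begin{itemize}
\item[(i)] $u$ is an absolute minimiser, that is,
$\rE_\infty(u,\mO)\le\rE_\infty(u+\phi,\mO)$ for all non-empty open
$\mO\subseteq\Om$ and all $\phi\in\rW^{k,\infty}_0(\mO;\R^N)$;
\item[(ii)] $\big(\mfD\rE_\infty(\cdot,\{\phi\ne0\})\big)^+_u(\phi)\ge0$ for all
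non-zero $\phi\in\rW^{k,\infty}_0(\Om;\R^N)$.
\end{itemize}
Call $\rH$ \emph{level-convex} if, for a.e.\ $x$, the sublevel sets of
$\rH(x,\cdot)$ are convex. Call it \emph{non-degenerate} if, for a.e.\ $x$,
every critical point of $\rH(x,\cdot)$ is a global minimiser. According to
\cite[Theorem 7]{K}, these two conditions make (i) and (ii) equivalent. In that
generality the implication (ii) $\Rightarrow$ (i) is false, as Example \ref{Ex}
shows. We therefore prove it under a stronger hypothesis. Call $\rH$
\emph{uniformly non-degenerate} if for all $R,\eta>0$ there is $c>0$ such that,
for a.e.\ $x$ and all $\bX,\bY\in\mB_R$,
\begin{equation}\label{U}
\rH(x,\bY)\le\rH(x,\bX)-\eta
\quad\Longrightarrow\quad
|\rH_{,\bX}(x,\bX)|\ge c.
\end{equation}

\begin{theorem}[Minimality under uniform non-degeneracy]\label{T3}
Under \eqref{H1}--\eqref{H2}, property \emph{(i)} implies \emph{(ii)}. The
converse holds if $\rH$ is also level-convex and uniformly non-degenerate.
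\end{theorem}

If $\rH(x,\cdot)$ is convex, then \eqref{U} holds with $c=\eta/(2R)$. If $\rH$
is non-degenerate and independent of $x$, then \eqref{U} holds by compactness.
In both cases the assertion of \cite{K} is therefore correct.

\section{Preliminaries on essential suprema}

\head{Two elementary facts.} The proof of Theorem \ref{T1} uses the mean value
theorem in one variable and the following two properties, valid in any measure
space. First, if $\lambda(A)>0$ and $g,h\in\rL^\infty(\Om,\lambda)$, then
\begin{equation}\label{lip}
\Big|\esssup_Ag-\esssup_Ah\Big|\le\|g-h\|_\infty .
\end{equation}
Second, for countably many measurable $g_j:\Om\to[-\infty,\infty]$,
\begin{equation}\label{swap}
\esssup_\Om\,\sup_jg_j=\sup_j\,\esssup_\Om g_j ,
\end{equation}
since either side is at most $c$ exactly when each $g_j$ is at most $c$ a.e.

\head{Conventions.} We set $\partial\rF_u(\phi)=0$ on a fixed nullset outside
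which $\rF(\cdot,x)$ is $\rC^1$. This function is measurable, being a limit of
difference quotients off that nullset. The sets $\Om_\e(u)$ have positive
measure by the definition of $f(u)$. A modulus of continuity is a continuous
increasing function on $[0,\infty)$ vanishing at $0$.

\section{Semi-differentiability of envelopes via the layer-cake identity}

\begin{proof}[{\bf Proof of Theorem \ref{T1}}]
Fix $u,\phi\in\mX$, and for $t>0$ put
\[
q_t:=\frac{\rF(u+t\phi,\cdot)-\rF(u,\cdot)}{t}\in\rL^\infty(\Om,\lambda),
\qquad h:=\partial\rF_u(\phi).
\]

\head{Step 1.} By the mean value theorem and the continuity of the derivative,
\[
|q_t-h|\le\sup_{s\in\Q\cap(0,t)}\big|\partial\rF_{u+s\phi}(\phi)-h\big|
\quad\text{a.e.}
\]
So $\|q_t-h\|_\infty\to0$ as $t\to0^+$, by \eqref{swap} and \eqref{A2}. In
particular $h\in\rL^\infty$, and the monotone function
$\ell(\e):=\esssup_{\Om_\e(u)}h$ satisfies $|\ell|\le\|h\|_\infty$.

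\head{Step 2.} For a.e.\ $x$ we have $\rF(u,x)\le f(u)$, and hence
\[
\frac{\rF(u,x)-f(u)}{t}=\sup\big\{-s\ :\ s\in\Q_+,\ x\in\Om_{ts}(u)\big\}.
\]
Add $q_t(x)$ to both sides and take the essential supremum in $x$. Interchanging
the suprema by \eqref{swap} gives \eqref{cake}. By \eqref{lip} and Step 1, we
thus have
\[
\frac{f(u+t\phi)-f(u)}{t}
=\sup_{s\in\Q_+}\Big(\esssup_{\Om_{ts}(u)}q_t-s\Big)
=\sup_{s\in\Q_+}\big(\ell(ts)-s\big)+o(1).
\]
Only $s\le2\|h\|_\infty+1$ matter in the last supremum, since larger $s$ give
less than $s=1$ does. On this range $\ell(ts)\to\ell(0^+)$ uniformly as
$t\to0^+$. The limit is therefore
$\sup_{s\in\Q_+}(\ell(0^+)-s)=\ell(0^+)$, which is \eqref{main}.
\end{proof}

This completes the proof of the main theorem. The rest of the note concerns
complements and applications.

\begin{remark}[Only one line is involved]
The proof sees $\rF$ only through $(t,x)\mapsto\rF(u+t\phi,x)$. For given $u$
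and $\phi$, it is thus enough that this function satisfy \eqref{A1}--\eqref{A2}
with $\R$ in place of $\mX$. In particular, continuous Gateaux differentiability
can replace Fr\'echet differentiability in Theorem \ref{T1}, as anticipated in
\cite[Remark 4(ii)]{K}, and no vector-valued integral is needed.
\end{remark}

\begin{proposition}[Lipschitz continuity is automatic]\label{P}
Under \eqref{A1}--\eqref{A2}, the map $v\mapsto\rF(v,\cdot)\in\rL^\infty$ is
Lipschitz on some ball about each $u\in\mX$. Consequently, for all
$u,\phi\in\mX$,
\begin{equation}\label{had}
\lim_{t\to0^+,\ \psi\to\phi}\frac{f(u+t\psi)-f(u)}{t}=(\mfD f)^+_u(\phi).
\end{equation}
\end{proposition}

\begin{proof}[{\bf Proof of Proposition \ref{P}}]
By Step 1, each $\partial\rF_v$ is a linear map from $\mX$ to $\rL^\infty$. If
$\phi_j\to\phi$, then $\partial\rF_v(\phi_j)\to\partial\rF_v(\phi)$ a.e., so
this map has closed graph and is bounded. By \eqref{A2} and the
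Banach--Steinhaus theorem, the operator norms $\|\partial\rF_{v_j}\|$ are
bounded along every sequence $v_j\to u$. Hence $\|\partial\rF_v\|\le L$ on some
ball about $u$, for some $L$. For $v,w$ in this ball, the mean value theorem
gives
\[
|\rF(w,\cdot)-\rF(v,\cdot)|
\le\sup_{s\in\Q\cap(0,1)}\big|\partial\rF_{v+s(w-v)}(w-v)\big|
\le L\|w-v\|\quad\text{a.e.}
\]
By \eqref{lip}, $|f(u+t\psi)-f(u+t\phi)|\le Lt\|\psi-\phi\|$ for small $t$ and
$\psi$ near $\phi$. Now \eqref{had} follows from Theorem \ref{T1}.
\end{proof}

Formula \eqref{had} is semi-differentiability in the sense of Penot. The
Hadamard version, along a path $\gamma$ with $\gamma(0)=u$ and
$\gamma'(0^+)=\phi$, follows as usual by taking $\psi=(\gamma(t)-u)/t$.

\section{The semi-differential of a supremal functional}

Outside a single nullset of points $x$, the bounds in \eqref{H2} hold for all
integers $R\geq 1$ and all $\bX,\bY\in\mB_R$ at once. Indeed, this is clear for
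$\bX,\bY$ in a countable dense set, and it extends by continuity. From now on we
discard this nullset and take $R$ to be an integer.

\begin{proof}[{\bf Proof of Theorem \ref{T2}}]
Define $\rF:\R\times\mO\to\R$ by
\[
\rF(t,x):=\rH\big(x,\jet u(x)+t\,\jet\phi(x)\big).
\]
It is measurable in $x$, and $\rC^1$ in $t$ for a.e.\ $x$. Let
$m:=\|\jet\phi\|_\infty$. If $|s|,|t|\le T$ and $R>\|\jet u\|_\infty+Tm$, then
a.e.\ on $\mO$
\[
|\rF(t,\cdot)|\le|\rH(\cdot,\mathbf 0)|+\omega_R(R),
\qquad
|\partial_t\rF(t,\cdot)-\partial_t\rF(s,\cdot)|\le m\,\omega_R(m|t-s|).
\]
Thus \eqref{A1}--\eqref{A2} hold with $\mX=\R$. Since
$\partial_t\rF(0,\cdot)=\rH_{,\bX}(\cdot,\jet u):\jet\phi$, the claim is
Theorem \ref{T1} at the point $0$ in the direction $1$.
\end{proof}

\section{Absolute minimality and the sign of the semi-differential}

As in \cite{K}, $\rW^{k,\infty}_0(\mO;\R^N)$ consists of the limits in
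$\rW^{k-1,\infty}$ of sequences in $\rC^\infty_c(\mO;\R^N)$ whose $k$-th
derivatives converge weakly* (equivalently, stay bounded in $\rL^\infty$). We
extend such a map $\phi$ by zero. It then lies in $\rW^{k,\infty}(\R^n;\R^N)$,
and its derivatives of order less than $k$ are continuous and vanish off $\mO$
and at infinity. Also
\begin{equation}\label{zero}
\jet\phi=\mathbf 0\quad\text{a.e. on }\{\phi=0\},
\end{equation}
by $k$ applications of the fact that the gradient of a Sobolev function vanishes
a.e.\ on its zero set \cite[Section 4.2]{EG}.

\begin{proof}[{\bf Proof of Theorem \ref{T3}}]
\underline{(i) $\Rightarrow$ (ii)}: Let $\phi\in\rW^{k,\infty}_0(\Om;\R^N)$ be
non-zero. By \eqref{zero}, the open set
$V:=\{(\phi,\dots,\rD^{k-1}\phi)\ne\mathbf 0\}\subseteq\Om$ differs from
$\{\phi\ne0\}$ by a nullset. It suffices to check that
$\phi\in\rW^{k,\infty}_0(V;\R^N)$, for then (i), applied to $t\phi$ on $V$,
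makes the difference quotients in (ii) non-negative.

If $V=\R^n$, there is nothing to check. Otherwise let $d$ be the distance to
$\R^n\setminus V$. Taylor's formula gives $|\rD^j\phi|\le Cd^{k-j}$ for $j<k$.
Choose smooth $\zeta_\delta$ equal to $0$ on $\{d\le\delta\}$ and to $1$ on
$\{d\ge3\delta\}$, with $|\rD^j\zeta_\delta|\le C\delta^{-j}$ for $j\le k$. By
the Leibniz rule, $\zeta_\delta\phi$ stays bounded in $\rW^{k,\infty}$ and tends
to $\phi$ in $\rW^{k-1,\infty}$ as $\delta\to0^+$. Cutting off at infinity and
mollifying gives the required sequence in $\rC^\infty_c(V;\R^N)$.

\smallskip
\noindent\underline{(ii) $\Rightarrow$ (i)}: We use a quantitative form of the
classical argument that a level-convex function is pseudoconvex where its
gradient does not vanish \cite{AE,CF}. Suppose (i) fails, so that
\[
2\eta:=\rE_\infty(u,\mO)-\rE_\infty(u+\phi,\mO)>0
\]
for some $\mO$ and $\phi$. Put $U:=\{\phi\ne0\}$. By \eqref{zero}, we have
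$\rH(\cdot,\jet u)\le\rE_\infty(u,\mO)-2\eta$ a.e.\ on $\mO\setminus U$, so
$\rE_\infty(u,U)=\rE_\infty(u,\mO)$. Fix
$R>\|\jet u\|_\infty+\|\jet\phi\|_\infty+1$, then $r\in(0,1)$ with
$\omega_R(r)\le\eta$, and let $c$ be given by \eqref{U}.

For a.e.\ $x\in U_\eta(u)$, the points $\bX:=\jet u(x)$ and
$\bY:=\bX+\jet\phi(x)$ satisfy $\rH(x,\bY)\le\rH(x,\bX)-\eta$. Hence the convex
set $\{\rH(x,\cdot)\le\rH(x,\bX)\}$ contains $\bY+\bZ$ whenever $|\bZ|\le r$.
Differentiating at $\bX$ along the segment to $\bY+\bZ$ gives
$\rH_{,\bX}(x,\bX):(\bY+\bZ-\bX)\le0$. Maximising over $\bZ$, we obtain
\[
\rH_{,\bX}(x,\bX):\jet\phi(x)\le-r\,|\rH_{,\bX}(x,\bX)|\le-rc.
\]
By Theorem \ref{T2}, $(\mfD\rE_\infty(\cdot,U))^+_u(\phi)\le-rc<0$, so (ii)
fails.
\end{proof}

\begin{example}[Pointwise non-degeneracy is not enough]\label{Ex}
Take $n=N=k=1$ and $\Om=(0,1)$. Enumerate the rationals in $\Om$ as
$r_1,r_2,\dots$, and define
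\[
a(x):=\min\Big\{1,\ \inf_{j\ge1}2^{j+3}|x-r_j|\Big\},
\qquad
\rH(x,X_0,X_1):=X_1^3+a(x)(X_1-1).
\]
For $0<s\le1$, the set $\{a<s\}$ is open and dense in $\Om$, with measure at
most $s/4$. Thus $0<a\le1$ a.e., while the essential infimum of $a$ on every
non-empty open set is $0$. Conditions \eqref{H1}--\eqref{H2} hold because $a$ is
bounded. For a.e.\ $x$ we have $\rH_{,X_1}=3X_1^2+a(x)>0$ everywhere. So
$\rH(x,\cdot)$ has no critical points, and its sublevel sets are half-planes.
All the hypotheses of \cite[Theorem 7]{K} are therefore met.

Let $u\equiv0$, so that $\rH(\cdot,u,u')=-a$. For every non-empty open $\mO$ we
have $\rE_\infty(u,\mO)=0$ and $\mO_\e(u)=\mO\cap\{a\le\e\}$. On the latter set,
\[
\big|\rH_{,\bX}(\cdot,u,u'):(\phi,\phi')\big|=a|\phi'|\le\e\|\phi'\|_\infty
\quad\text{a.e.}
\]
By Theorem \ref{T2} the semi-differential vanishes for every $\mO$ and $\phi$,
and (ii) holds.

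Now let $A:=\{a<1\}$ and $\theta:=|A|/(1-|A|)\le1/3$. Let $\psi$ be the
Lipschitz function with $\psi(0)=0$, $\psi'=-1$ a.e.\ on $A$, and $\psi'=\theta$
a.e.\ off $A$. Then $\psi(1)=0$, so $\psi\in\rW^{1,\infty}_0(\Om)$. Almost
everywhere, $\rH(\cdot,\psi,\psi')$ equals $-1-2a$ on $A$ and
$\theta^3+\theta-1$ off $A$. Therefore
\[
\rE_\infty(u+\psi,\Om)\le-\tfrac{17}{27}<0=\rE_\infty(u,\Om),
\]
and (i) fails.
\end{example}

\begin{remark}
The step of \cite{K} affected by the example is Case 2 in the proof of Theorem 7
there. A lower bound $\delta$ for $|\rH_{,\bX}|$ is chosen on a set that depends
on $\e$, and is then held fixed as $\e\to0^+$. In Example \ref{Ex}, any such
$\delta$ is at most $\e$. Theorems \ref{T1} and \ref{T2} do not depend on this
step.
\end{remark}

\end{document}
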